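# Collinearity and Directional Accuracy of Quadratic Models in Derivative-free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a sample set made of opposite pairs $x^0\pm d^i$, the minimum norm (MN) and minimum Frobenius norm (MFN) models are known to be fully quadratic along every sample direction. We ask which other sample sets in $\mathbb R^n$ have this property, and what it costs to avoid parallel directions. We first show that the property holds exactly when the MN and MFN models coincide for every objective. Our main result is that it then requires at least $n(1+1/\mu)$ directions if all their pairwise cosines are at most $\mu$ in absolute value. This bound needs no assumption on lengths or conditioning, and it is asymptotically attained whenever $\mu\to0$ and $\mu\sqrt n\to\infty$. Finally, if any $k$ directions must be linearly independent, we show that the least number of directions is exactly $3n-\lfloor n/k\rfloor$.

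## 1 Introduction

Model-based methods in derivative-free optimization (DFO) often interpolate the objective at far fewer points than are needed to determine a quadratic. The minimum norm (MN) and minimum Frobenius norm (MFN) models are two standard ways to fix the remaining freedom [10, Chap. 5]. In general, they are only fully linear.

Chen, Hare, and Roberts [9, Sec. 4] showed that more is true on the sample set $\{x^0,x^0\pm d^i\}$: the model Hessians have fully quadratic accuracy along every $d^i$. In a separate analysis [9, Sec. 5], they gave sufficient conditions for the MN and MFN models to coincide. Their directional bound rests on having three collinear points in each sample direction. The same structure underlies the second-order gradient formulas in [8, 11, 17]. In this paper, we ask whether collinearity is needed, and how many function evaluations it saves.

We start with a characterization. The models are fully quadratic along every sample direction if and only if the MN and MFN models coincide for every objective. Both properties are equivalent to second-order accuracy of the model gradient. We call such sample sets *separable*.

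Our main contribution concerns the angles between the sample directions. If no two directions have a cosine above $\mu$ in absolute value, then a separable set in $\mathbb R^n$ has
$$m\ge n\left(1+\frac1\mu\right)$$
directions. Central differences attain this bound at $\mu=1$. We construct sets that attain it within a factor $1+o(1)$ throughout the range $n^{-1/2}\ll\mu\ll1$. For $\mu<(2n-1)^{-1/2}$, no separable set exists. For an infinite family of pairs $(n,\mu)$, the bound is attained within a factor $1+\mu$ by sets with the same gradient error bound as central differences.

We then measure the absence of collinearity by linear independence. If any $k$ directions are independent, the smallest separable set has exactly $3n-\lfloor n/k\rfloor$ directions. Thus forbidding parallel pairs raises the cost from $2n$ to $\lceil5n/2\rceil$, and general position raises it to $3n-1$.

Related questions arise in the design of experiments. Reflected points are used there to separate linear from second-order effects [5], and a two-level design with this property needs $2n$ runs [18, 21]. Spherical 3-designs [12] form a special class of separable sets. For that class, our angle bound is elementary (Remark 13), and finer information on inner products is available [6]. To our knowledge, neither of our size bounds was previously known for general sample sets. Unlike [3], we assume no sparsity of the Hessian.

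Section 2 fixes notation and defines separable sets, and Section 3 proves the characterization. Sections 4 and 5 treat angles and linear independence, respectively. Section 6 lists open questions.

## 2 Notation and Background

This section collects the definitions, which largely follow [9]. Examples are given in Subsection 2.3.

### 2.1 Notation

We write $[m]=\{1,\ldots,m\}$, $e^j$ for a coordinate vector, and $S_n(\mathbb R)$ for the symmetric $n\times n$ matrices. The norm $\|\cdot\|$ is Euclidean for vectors and third-order tensors, and spectral for matrices. The Frobenius norm is $\|\cdot\|_F$, and $A^\dagger$ is the pseudoinverse of $A$.

A sample set is $Y=\{x^0,x^0+d^i:i\in[m]\}\subseteq\mathbb R^n$, with distinct non-zero directions $d^i$. We put $D=[d^1\cdots d^m]$, $u^i=d^i/\|d^i\|$, and $Y_t=\{x^0,x^0+td^i:i\in[m]\}$ for $t>0$. The *coherence* of $Y$ is $\max_{i\ne j}|(u^i)^\top u^j|$.

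The vector $\delta_f$ has entries $f(x^0+d^i)-f(x^0)$. The generalized simplex gradient (GSG) is $(D^\top)^\dagger\delta_f$. We define $Q:\mathbb R^m\to S_n(\mathbb R)$ and its adjoint by
$$Q\lambda=\sum_{i=1}^m\lambda_id^i(d^i)^\top,\qquad (Q^*H)_i=(d^i)^\top Hd^i.$$

### 2.2 MN models, MFN models, and separable sample sets

The model $f(x^0)+\alpha^\top d+\frac12d^\top Hd$, where $d=x-x^0$ and $H\in S_n(\mathbb R)$, interpolates $f$ on $Y$ if and only if
$$D^\top\alpha+\tfrac12Q^*H=\delta_f.\tag{1}$$
We call $Y$ *poised* if $D$ has full row rank and (1) is feasible for every $f$.

**Definition 1.** Let $Y$ be poised. The MN model is the unique solution of (1) that minimizes $\|\alpha\|^2+\|H\|_F^2$. The MFN model is the unique solution that minimizes $\|H\|_F^2$. For $\mathcal X\in\{\mathrm{MN},\mathrm{MFN}\}$, we denote the solution by $(\nabla_{\mathcal X}f(x^0;Y),\nabla^2_{\mathcal X}f(x^0;Y))$.

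Let $\mathcal C^{2+}$ be the class of functions with a Lipschitz Hessian, and let $L_{\nabla^2f}$ be the Lipschitz constant.

**Definition 2.** The model $\mathcal X$ is *fully quadratic along* $v\ne0$ if, for every $f\in\mathcal C^{2+}$,
$$v^\top\left(\nabla^2_{\mathcal X}f(x^0;Y_t)-\nabla^2f(x^0)\right)v=\mathcal O(t)\quad\text{as }t\to0.$$

**Definition 3.** For any sample set $Y$, let
$$\mathcal Z(Y)=\{(\beta,E)\in\mathbb R^n\times S_n(\mathbb R):D^\top\beta+\tfrac12Q^*E=0\},\qquad \mathcal G(Y)=\{D\lambda:\lambda\in\ker Q\}.$$
We call $Y$ *separable* if $\mathcal G(Y)=\mathbb R^n$.

The name is suggested by [9, Sec. 5], where the coincidence of the two models is traced to the MN problem separating in $\alpha$ and $H$.

**Lemma 4.** *We have $\mathcal G(Y)^\perp=\{\beta:(\beta,E)\in\mathcal Z(Y)\text{ for some }E\}$. Moreover, every separable set contains a poised separable set with the same $x^0$.*

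*Proof.* A vector $\beta$ is orthogonal to $\mathcal G(Y)$ if and only if $D^\top\beta$ lies in $(\ker Q)^\perp$, which is the range of $Q^*$. This proves the first claim.

For the second, delete directions until the rows of (1) form a basis of their original span. This does not change $\mathcal Z(Y)$, so it does not change $\mathcal G(Y)$. The remaining system is always feasible, and $\mathcal G(Y)=\mathbb R^n$ forces full row rank. ∎

In other words, $Y$ is separable exactly when every quadratic that vanishes on $Y$ has zero gradient at $x^0$.

### 2.3 Examples

**Example 5.** If $d$ and $\tau d$ are sample directions with $\tau\notin\{0,1\}$, then the weights $\tau^2$ and $-1$ give $(\tau^2-\tau)d\in\mathcal G(Y)$. Hence $\{x^0,x^0\pm d^i\}$ is separable whenever the $d^i$ span $\mathbb R^n$.

**Example 6.** Let $x^0=0$ and $Y=\{0,e^1,e^2,2e^1,e^1+e^2\}\subseteq\mathbb R^2$. The quadratics that vanish on $Y$ are the multiples of $x_2^2-x_2$, so $\mathcal G(Y)$ is the span of $e^1$. This explains why the MN and MFN gradients computed for this set in [9, Sec. 2.4] agree in the first component only.

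## 3 Directional accuracy and coincidence of MN and MFN models

In this section, we show that $\mathcal G(Y)$ determines which sample directions are accurate. The characterization follows from this.

**Lemma 7.** *Suppose that $Y$ is poised, and let $\mathcal X\in\{\mathrm{MN},\mathrm{MFN}\}$.*

1. *We have $v^\top(\nabla_{\mathcal X}f(x^0;Y_t)-\nabla f(x^0))=\mathcal O(t^2)$ for every $f\in\mathcal C^{2+}$ if and only if $v\in\mathcal G(Y)$.*
2. *The model $\mathcal X$ is fully quadratic along $d^i$ if and only if $d^i\in\mathcal G(Y)$.*

*Proof.* By Taylor's theorem, any pair $(\alpha,H)$ that interpolates $f$ on $Y_t$ satisfies
$$tD^\top\left(\alpha-\nabla f(x^0)\right)+\frac{t^2}2Q^*\left(H-\nabla^2f(x^0)\right)=\rho,\qquad|\rho_i|\le\frac{L_{\nabla^2f}}6t^3\|d^i\|^3.\tag{2}$$
Let $v=D\lambda$ with $Q\lambda=0$. Multiplying (2) by $\lambda^\top$ gives $v^\top(\alpha-\nabla f(x^0))=\lambda^\top\rho/t=\mathcal O(t^2)$. If $v=d^i$, row $i$ of (2) then gives $(d^i)^\top(H-\nabla^2f(x^0))d^i=\mathcal O(t)$.

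Now let $v\notin\mathcal G(Y)$. By Lemma 4, there is $(\beta,E)\in\mathcal Z(Y)$ with $\beta^\top v\ne0$. Take $f(x)=\frac12(x-x^0)^\top E(x-x^0)$. The pair $(-t\beta,0)$ interpolates $f$ on $Y_t$. By minimality, the pair $(\alpha_t,H_t)$ of either model satisfies $\|H_t\|_F\le t\|\beta\|$.

Subtracting the two interpolation conditions gives $D^\top(\alpha_t+t\beta)=-\frac t2Q^*H_t$. Hence $\alpha_t=-t\beta+\mathcal O(t^2)$, and the gradient error along $v$ is not $\mathcal O(t^2)$. If $v=d^i$, then also
$$(d^i)^\top(H_t-E)d^i\to-(d^i)^\top Ed^i=2\beta^\top d^i\ne0.\qquad∎$$

**Theorem 8.** *Suppose that $Y$ is poised, and let $\mathcal X\in\{\mathrm{MN},\mathrm{MFN}\}$. The following are equivalent.*

1. *$Y$ is separable.*
2. *The model $\mathcal X$ is fully quadratic along every sample direction.*
3. *$\|\nabla_{\mathcal X}f(x^0;Y_t)-\nabla f(x^0)\|=\mathcal O(t^2)$ for every $f\in\mathcal C^{2+}$.*
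4. *The MN and MFN models over $Y$ coincide for every $f$.*

*Proof.* Since the $d^i$ span $\mathbb R^n$, the first three statements are equivalent by Lemma 7.

If $Y$ is separable, all solutions of (1) have the same $\alpha$ by Lemma 4. The two objectives then differ by a constant on the feasible set, so the models coincide.

If $Y$ is not separable, choose $(\beta,E)\in\mathcal Z(Y)$ with $\beta\ne0$, and let $f(x)=\beta^\top(x-x^0)$. The MFN pair is $(\beta,0)$. The MN pair is the least-norm element of $(\beta,0)+\mathcal Z(Y)$, so it is orthogonal to $(\beta,E)$. Since $(\beta,0)$ is not, the models differ. ∎

**Remark 9.** The failure on a non-separable set cannot be repaired by another choice of model. The quadratic in the proof of Lemma 7 agrees on $Y_t$ with a linear function. Both functions have $L_{\nabla^2f}=0$, but their curvatures along $d^i$ differ. No estimate of that curvature from these values can therefore have an error bound proportional to $L_{\nabla^2f}$.

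We close this section with a class of separable sets that have small error constants. Vectors $d^1,\ldots,d^m\in\mathbb R^r$ form a *spherical 3-design of radius $\Delta$* [12] if
$$\|d^i\|=\Delta\ \ (i\in[m]),\qquad\sum_id^i(d^i)^\top=\frac{m\Delta^2}rI_r,\qquad\sum_id^i\otimes d^i\otimes d^i=0.$$

**Lemma 10.** *Suppose that $D$ is block diagonal, and that the columns of each block form a spherical 3-design of radius $\Delta$. Then $Y$ is separable, and $\alpha$ equals the GSG in every solution of (1). For $f\in\mathcal C^{2+}$,*
$$\|\alpha-\nabla f(x^0)\|\le\frac{\sqrt n}6L_{\nabla^2f}\Delta^2.\tag{3}$$

*Proof.* Consider one block, of size $r\times m$, and put $\Lambda=(D^\top)^\dagger=rD/(m\Delta^2)$. The third moments vanish, so the rows of $\Lambda$ lie in $\ker Q$. Since $D\Lambda^\top=I_r$, the block is separable.

Multiplying (1) and (2) by $\Lambda$, with $t=1$, gives $\alpha=\Lambda\delta_f$ and $\alpha-\nabla f(x^0)=\Lambda\rho$. Here $\|\Lambda\|=\sqrt{r/m}/\Delta$ and $\|\rho\|\le\sqrt mL_{\nabla^2f}\Delta^3/6$. With several blocks, this applies to each group of coordinates, and the squared errors add. ∎

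Inequality (3) is the usual error bound for central differences [11].

## 4 Separable sample sets with bounded coherence

In this section, we determine the cost of keeping the sample directions away from parallel. For $\mu\in(0,1]$, let $M(n,\mu)$ be the least number of directions in a poised separable set in $\mathbb R^n$ with coherence at most $\mu$. By Lemma 4, we need not check poisedness when proving upper bounds on $M(n,\mu)$.

### 4.1 Lower bounds

Both theorems in this subsection use the following inequality.

**Lemma 11.** *Suppose that $Y$ has coherence at most $\mu$. Let $A=[a^1\cdots a^m]$ and $B=[b^1\cdots b^m]$ be $g\times m$ matrices of rank $g$. Let $P$ and $R$ be the orthogonal projections onto their row spaces. Then*
$$\Big\|\sum_{i=1}^m(AA^\top)^{-1/2}a^i\otimes(BB^\top)^{-1/2}b^i\otimes u^i\Big\|^2\ge(1+\mu)\sum_{i=1}^mP_{ii}R_{ii}-\mu g.$$

*Proof.* We have $P_{ij}=(a^i)^\top(AA^\top)^{-1}a^j$, and similarly for $R$. The left-hand side is therefore
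$$\sum_{i,j}P_{ij}R_{ij}(u^i)^\top u^j\ge(1+\mu)\sum_iP_{ii}R_{ii}-\mu\sum_{i,j}|P_{ij}R_{ij}|.$$
The last sum is at most $\|P\|_F\|R\|_F=g$. ∎

Lemma 11 is useful only when the diagonals of $P$ and $R$ overlap substantially, which can fail for a badly scaled sample set. To get around this, we scale $a^i$ and $b^i$ by reciprocal factors. This preserves $a^i\otimes b^i$ and can make the two diagonals almost equal. The log-determinant argument is modelled on those of Barthe [4] and Forster [15]. Scaling is also used to prove rank bounds in [13].

**Theorem 12.** *If a sample set $Y$ has $m$ directions and coherence at most $\mu$, then*
$$\dim\mathcal G(Y)\le\frac{\mu}{1+\mu}\,m.$$
*In particular, $M(n,\mu)\ge n(1+1/\mu)$.*

*Proof.* Let $g=\dim\mathcal G(Y)$. We may assume $g\ge1$. Let the columns of $V\in\mathbb R^{n\times g}$ be an orthonormal basis of $\mathcal G(Y)$. By definition of $\mathcal G(Y)$, there is $\Lambda\in\mathbb R^{g\times m}$ with rows in $\ker Q$ such that $D\Lambda^\top=V$. Put
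$$a^i=\|d^i\|\Lambda e^i,\qquad b^i=V^\top d^i,$$
and let $A$ and $B$ be the matrices with these columns. The condition on the rows of $\Lambda$ says that $\sum_i\Lambda e^i\otimes d^i\otimes d^i=0$. Applying $V^\top$ to the middle factor gives
$$\sum_{i=1}^ma^i\otimes b^i\otimes u^i=0.\tag{4}$$
Moreover, $B\Lambda^\top=I_g$. By the Cauchy–Binet formula, there is a set $I\subseteq[m]$ of size $g$ for which the column submatrices $A_I$ and $B_I$ are both invertible.

For $z\in\mathbb R^m$, let $A_z$ and $B_z$ have columns $\exp(z_i/2)a^i$ and $\exp(-z_i/2)b^i$. Let $P(z)$ and $R(z)$ be the orthogonal projections onto their row spaces. Define
$$\varphi(z)=\log\det(A_zA_z^\top)+\log\det(B_zB_z^\top).$$
Differentiation gives $\partial\varphi/\partial z_i=P_{ii}(z)-R_{ii}(z)$.

Expand both determinants by the Cauchy–Binet formula. All terms are non-negative, and the scale factors in the two terms indexed by $I$ cancel. Hence
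$$\varphi(z)\ge\log\left(\det(A_I)^2\det(B_I)^2\right)\quad\text{for all }z.$$
For $\varepsilon>0$, the function $\varphi(z)+\varepsilon\|z\|^2$ therefore has a minimizer. At this point,
$$\|\nabla\varphi(z)\|^2=4\varepsilon^2\|z\|^2\le4\varepsilon\left(\varphi(0)-\inf\varphi\right).$$
Thus $\inf_z\|\nabla\varphi(z)\|=0$.

Equation (4) also holds for the columns of $A_z$ and $B_z$. The left-hand side of Lemma 11 is then zero, so
$$\frac{\mu g}{1+\mu}\ge\sum_iP_{ii}(z)R_{ii}(z)=\frac14\sum_i\left(P_{ii}(z)+R_{ii}(z)\right)^2-\frac14\|\nabla\varphi(z)\|^2\ge\frac{g^2}m-\frac14\|\nabla\varphi(z)\|^2.$$
The last step uses the Cauchy–Schwarz inequality and $\operatorname{tr}P(z)=\operatorname{tr}R(z)=g$. Letting $\|\nabla\varphi(z)\|\to0$ completes the proof. ∎

**Remark 13.** Theorem 12 also applies to non-separable sets. By Lemma 7, the accurate sample directions of any poised set span at most $\mu m/(1+\mu)$ dimensions.

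For a spherical 3-design, no scaling is needed. The moment conditions directly give $1=-\sum_{j\ne i}((u^i)^\top u^j)^3\le\mu(m/n-1)$. Theorem 12 shows that unequal lengths, arbitrary weights, and poor conditioning cannot lower this threshold.

Separability is an exact algebraic condition. The next theorem shows that a well-conditioned set with too few directions also fails by a definite margin. It covers the GSG and, on a poised set, the MFN gradient, since both are linear in $\delta_f$ and exact for linear functions.

**Theorem 14.** *Suppose that $D$ has full row rank, all directions have length $\Delta$, and the coherence is at most $\mu$. Put $\kappa=\|D\|\|D^\dagger\|$, and suppose that*
$$\theta:=\frac{(1+\mu)n}{\kappa^2m}-\mu>0.$$
*For every $\Lambda$ with $\Lambda D^\top=I_n$, there is a quadratic $f$ with $\|\nabla^2f\|_F=1$ such that*
$$\|\Lambda\delta_f-\nabla f(x^0)\|\ge\frac{\sqrt\theta}{2\kappa}\Delta.$$

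*Proof.* Apply Lemma 11 with $A=\Lambda$ and $B=D$. Since $D\Lambda^\top=I_n$, we have $\|(\Lambda\Lambda^\top)^{-1/2}\|\le\|D\|$. Also, $\|(DD^\top)^{-1/2}\|=\|D^\dagger\|$. From $m\Delta^2=\|D\|_F^2\ge n/\|D^\dagger\|^2$, we get
$$R_{ii}\ge\frac{\Delta^2}{\|D\|^2}\ge\frac n{\kappa^2m}.$$
As $\operatorname{tr}P=n$, the lemma gives $\kappa^2\|\sum_i\Lambda e^i\otimes d^i\otimes u^i\|^2\ge n\theta$. Hence some row $\lambda$ of $\Lambda$ satisfies $\|Q\lambda\|_F\ge\Delta\sqrt\theta/\kappa$.

Take the quadratic with $\nabla f(x^0)=0$ and $\nabla^2f=Q\lambda/\|Q\lambda\|_F$. The corresponding component of $\Lambda\delta_f$ is $\frac12\|Q\lambda\|_F$. ∎

For forward differences, $D=\Delta I_n$ and $\mu=0$. The bound is then $\Delta/2$, which is the exact worst case.

### 4.2 Matching constructions

Our first construction places regular simplices on sets of coordinates with small overlaps. This device is borrowed from Steiner equiangular tight frames [14]. Recall that a Hadamard matrix is a square $\pm1$ matrix with orthogonal rows.

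**Theorem 15.** *Suppose that a Hadamard matrix of order $h$ exists and that $2\le h\le\sqrt n/4$. Then*
$$hn\le M\Big(n,\frac1{h-1}\Big)\le(h+1)n+4h^2\sqrt n.$$
*The upper bound can be achieved with directions of equal length.*

*Proof.* The lower bound is Theorem 12. For the upper bound, choose a prime $p\in[2\sqrt n,4\sqrt n]$. Then $hp\le n$, $2h<p$, and $p(p-h)\ge n$.

*Supports.* Label $hp$ of the coordinates by the pairs $(x,y)\in[h]\times\mathbb F_p$, and call them *inner*. Call the other coordinates *outer*. There are $p^2$ lines $\{(x,ax+b):x\in[h]\}$, where $a,b\in\mathbb F_p$. Any two of them share at most one coordinate.

Assign to each inner coordinate $(x,y)$ the two lines through it with slopes $x$ and $-x$. These $2hp$ lines are distinct. Since $p^2-2hp\ge n-hp$, we can also assign a separate unused line to each outer coordinate.

*Directions.* Suppose that the line $\ell$ is assigned to the coordinate $j$. Choose $S\subseteq\ell\setminus\{j\}$ of size $h-1$. Normalize the Hadamard matrix so that its first column consists of ones, and delete that column. Placing the rows on the coordinates in $S$ gives vectors $w^1,\ldots,w^h\in\mathbb R^n$ with
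$$\sum_lw^l=0,\qquad\sum_lw^l(w^l)^\top=h\sum_{i\in S}e^i(e^i)^\top,\qquad(w^l)^\top w^{l'}=-1\quad(l\ne l').$$

Let $\sigma\in(0,(h-1)^{-1/2})$ be a parameter, to be fixed below. We include the block of directions $w^l+\tau e^j$, $l\in[h]$. We take $\tau=\sigma$ and $\tau=-\sigma$ for the two blocks of an inner coordinate, and $\tau=\sigma$ for the block of an outer coordinate. For each outer $j$, we also include the direction $-\sqrt{h-1+\sigma^2}\,e^j$.

All directions have squared length $h-1+\sigma^2$. Their number is
$$2h^2p+(h+1)(n-hp)\le(h+1)n+4h^2\sqrt n.$$

*Coherence.* Two directions in one block have inner product $\sigma^2-1$. Directions in different blocks share at most one non-zero coordinate, and their entries are at most $1$ in absolute value. In both cases, the absolute cosine is at most $1/(h-1)$. The extra direction of an outer coordinate is orthogonal to every direction outside that coordinate's block. Its absolute cosine with a direction in the block is at most $\sigma/\sqrt{h-1}\le1/(h-1)$.

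*Separability.* Let $(\beta,E)\in\mathcal Z(Y)$. Averaging the equations of one block gives
$$\tau\beta_j+\frac{\sigma^2}2E_{jj}+\frac12\sum_{i\in S}E_{ii}=0.\tag{5}$$
For each inner $j$, add its two equations (5). This gives $(2\sigma^2I+N)\eta=0$, where $\eta$ lists the inner diagonal entries of $E$, and the matrix $N$ does not depend on $\sigma$. Fix $\sigma$ so that $-2\sigma^2$ is not an eigenvalue of $N$. Then $\eta=0$, and (5) gives $\beta_j=0$ for every inner $j$.

Let $j$ be outer. The polynomial $s\mapsto s\beta_j+\frac12s^2E_{jj}$ vanishes at $s=0$, and at $s=\sigma$ by (5). The extra direction gives a third, negative root. Hence $\beta_j=0$. By Lemma 4, $Y$ is separable. ∎

**Corollary 16.** *The following statements hold.*

1. *If $\mu<(2n-1)^{-1/2}$, then no separable set has coherence at most $\mu$.*
2. *If $16/\sqrt n\le\mu\le1$, then $n(1+1/\mu)\le M(n,\mu)\le5n(1+1/\mu)$.*
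3. *If $\mu\to0$ and $\mu\sqrt n\to\infty$, then $M(n,\mu)=(1+o(1))\,n/\mu$.*

*Proof.* By Theorem 12, a separable set has at least $2n$ directions. The Gram matrix of $2n$ of the $u^i$ has trace $2n$ and rank at most $n$, so its squared Frobenius norm is at least $4n$. Hence $2n+2n(2n-1)\mu^2\ge4n$. This is Welch's bound [22], and it gives the first statement.

For the second, take a power of two $h$ with $1+1/\mu\le h<2(1+1/\mu)$. Then $h\le4/\mu\le\sqrt n/4$. Theorem 15 gives $M(n,\mu)\le(2h+1)n\le5hn/2$.

For the third, Kronecker products give Hadamard matrices of all orders $2^a12^b$. Since $\log12/\log2$ is irrational, the ratio of consecutive such orders tends to $1$. We can therefore choose $h\ge1+1/\mu$ with $h=(1+o(1))/\mu$. Then $h\to\infty$ and $h=o(\sqrt n)$, so the upper bound in Theorem 15 is $(1+o(1))hn$. Theorem 12 gives the matching lower bound. ∎

The next theorem shows that the term $1$ in the factor $1+1/\mu$ cannot be increased either.

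**Theorem 17.** *Fix an integer $q\ge2$ and $\mu\in(1/q,1]$. Then $M(n,\mu)\le(q+1)n+\mathcal O(\log^2n)$ as $n\to\infty$.*

*Proof.* Let $s=\lceil8q^2\ln n\rceil$, and identify $\mathbb R^s$ with the span of $e^1,\ldots,e^s$. Take $s(s+3)/2$ independent standard Gaussian directions in $\mathbb R^s$. Almost surely, a quadratic that vanishes at these points and at $0$ vanishes on all of $\mathbb R^s$.

For each $j>s$, let $w^{j,0},\ldots,w^{j,q}$ be an independent, uniformly rotated regular simplex in $\mathbb R^s$. These are unit vectors with sum zero and pairwise inner products $-1/q$. Put $c_0=-q$ and $c_1=\cdots=c_q=1$. Add the directions $w^{j,l}+\varepsilon c_le^j$, where $\varepsilon>0$. In total, there are at most $(q+1)n+s(s+3)/2$ directions.

Let $(\beta,E)\in\mathcal Z(Y)$. The associated quadratic vanishes on $\mathbb R^s$, so $\beta_1=\cdots=\beta_s=0$. After division by $\varepsilon c_l$, the remaining equations become
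$$\beta_j+(e^j)^\top Ew^{j,l}+\tfrac12\varepsilon c_lE_{jj}=0.$$
Summing over $l$ gives $\beta_j=0$. Hence $Y$ is separable for every $\varepsilon>0$.

Two independent uniform unit vectors in $\mathbb R^s$ have absolute cosine above $1/q$ with probability at most $2\exp(-s/(2q^2))\le2n^{-4}$ [2, Lem. 2.2]. For large $n$, there are fewer than $n^4/2$ pairs of directions. Some realization therefore has coherence $1/q$ at $\varepsilon=0$. By continuity, its coherence is at most $\mu$ for small $\varepsilon>0$. ∎

These two constructions do not control the error constants. The next theorem does, using a classical family of spherical designs [7].

**Theorem 18.** *Let $q$ be a prime power, let $\mu=1/q$, and let $n$ be a multiple of $r=q(q^2-q+1)$. For each $\Delta>0$, there is a poised separable set with coherence $\mu$ and*
$$m=(1+\mu)\,n\left(1+\frac1\mu\right)$$
*directions of length $\Delta$. On this set, the MN and MFN gradients equal the GSG and satisfy (3).*

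*Proof.* By taking block diagonal sums and rescaling, it suffices to treat $n=r$ and $\Delta=1$.

There is a generalized quadrangle of order $(q,q^2)$ [20]. Its collinearity graph has $m=(q+1)(q^3+1)$ vertices and is regular of degree $q(q^2+1)$. The other eigenvalues of its adjacency matrix $W$ are $q-1$ and $-q^2-1$. The adjacency matrix $W'$ of the complementary graph has the corresponding eigenvalues $q^4$, $-q$, and $q^2$. Define
$$\Gamma_j=I_m+(-1/q)^jW+q^{-2j}W',\qquad j=1,2,3,$$
so that $\Gamma_j$ is the entrywise $j$-th power of $\Gamma_1$.

On the three eigenspaces, $\Gamma_1$ has eigenvalues $0$, $0$, and $(q+1)^2/q$. Its trace is $m$, so its rank is $mq/(q+1)^2=r$. Hence $\Gamma_1=D^\top D$ for some $D\in\mathbb R^{r\times m}$ with unit columns, coherence $1/q$, and $DD^\top=(m/r)I_r$.

Each row of $\Gamma_3$ sums to $1-(q^2+1)/q^2+1/q^2=0$. Therefore $\|\sum_id^i\otimes d^i\otimes d^i\|^2=0$, and Lemma 10 applies.

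Finally, $\Gamma_2=Q^*Q$ has positive eigenvalues on the first two eigenspaces, so $Q^*$ has rank at least $m-r$. Its range is orthogonal to that of $D^\top$, because the third moments vanish. The two ranges thus span $\mathbb R^m$, and $Y$ is poised. ∎

## 5 Separable sample sets with independent directions

In this section, we allow small angles but exclude linear dependence among a few directions. We use the following assumption, where $1\le k\le n$.

**Assumption 19.** Any $k$ or fewer sample directions are linearly independent.

For a subspace $C\subseteq\mathbb R^m$, let $C^2$ be the span of the entrywise products of pairs of vectors in $C$. We need a special case of the Kneser-type theorem of Mirandola and Zémor, which holds over any field.

**Lemma 20** ([19, Thm. 3.3]). *Let $C\ne\{0\}$. If entrywise multiplication by a vector $z$ maps $C^2$ into itself only when $z$ is constant, then $\dim C^2\ge2\dim C-1$.*

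**Theorem 21.** *Under Assumption 19, we have $m\ge(3-1/k)\dim\mathcal G(Y)$. The least number of directions in a poised separable set satisfying Assumption 19 is exactly*
$$3n-\lfloor n/k\rfloor.$$
*For each $\Delta>0$, this number is attained by directions of length $\Delta$ for which the MN and MFN gradients equal the GSG and satisfy (3).*

*Proof.* Partition $[m]$ into as many non-empty sets $I_j$ as possible, subject to the sum of the spaces
$$\mathcal V_j=\operatorname{span}\{d^i(d^i)^\top:i\in I_j\}$$
being direct. Let $D_j$ and $Q_j$ be the restrictions of $D$ and $Q$ to $I_j$. Put $r_j=\operatorname{rank}D_j$ and $\nu_j=\dim\ker Q_j$. If $C_j$ is the row space of $D_j$, then $C_j^2$ is the range of $Q_j^*$.

Suppose that multiplication by a non-constant vector preserves $C_j^2$. A polynomial in this vector is the indicator of a non-empty proper subset $I\subset I_j$. Multiplication by this indicator preserves $C_j^2$, and hence also its orthogonal complement $\ker Q_j$. The spans of the matrices $d^i(d^i)^\top$ over $I$ and over $I_j\setminus I$ then intersect trivially. This contradicts the maximality of the partition. Lemma 20 therefore gives
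$$|I_j|=\nu_j+\dim\mathcal V_j\ge\nu_j+2r_j-1.$$

Let $J=\{j:\nu_j>0\}$ and $g=\dim\mathcal G(Y)$. Since the sum of the $\mathcal V_j$ is direct, $\mathcal G(Y)=\sum_{j\in J}D_j\ker Q_j$. Hence $\sum_{j\in J}\nu_j\ge g$ and $\sum_{j\in J}r_j\ge g$.

Linearly independent directions have linearly independent matrices $d^i(d^i)^\top$. For $j\in J$, the columns of $D_j$ are therefore dependent, and Assumption 19 gives $r_j\ge k$. Consequently,
$$m\ge\sum_{j\in J}(\nu_j+2r_j-1)\ge\sum_{j\in J}\nu_j+\Big(2-\frac1k\Big)\sum_{j\in J}r_j\ge\Big(3-\frac1k\Big)g.\tag{6}$$
For $g=n$, rounding up gives $m\ge3n-\lfloor n/k\rfloor$.

To attain the bound, we use a cyclic design of the kind constructed by Bajnok [1]. For $r\ge1$, put $m_r=3r-1$ and $\omega=\exp(2\pi\mathrm i/m_r)$. Let $C$ consist of the real vectors in the complex span of
$$(\omega^{ls})_{l\in[m_r]},\qquad s=r,\ldots,2r-1.$$
This set of frequencies is preserved by $s\mapsto m_r-s$, so $\dim C=r$. Let the rows of $D^{(r)}$ be an orthonormal basis of $C$, multiplied by $\Delta\sqrt{m_r/r}$.

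The projection onto $C$ is circulant, so all columns of $D^{(r)}$ have length $\Delta$. A sum of three of the frequencies lies strictly between $m_r$ and $2m_r$, so all third moments vanish. The columns thus form a spherical 3-design.

A non-zero vector in $C$ has entries $\omega^{lr}\psi(\omega^l)$, where $\psi$ is a non-zero polynomial of degree at most $r-1$. It therefore has at most $r-1$ zero entries. Hence any $r$ columns of $D^{(r)}$ are independent.

Write $n$ as a sum of $\lfloor n/k\rfloor$ integers, each at least $k$, and let $D$ be the block diagonal sum of the corresponding matrices $D^{(r)}$. It has $3n-\lfloor n/k\rfloor$ columns, and it satisfies Assumption 19 and the hypothesis of Lemma 10. The set is poised, since otherwise Lemma 4 would give a smaller separable set, contradicting (6). ∎

**Corollary 22.** *A sample set with $2n$ directions is separable if and only if its directions are $v^j$ and $\tau_jv^j$, $j\in[n]$, where the $v^j$ form a basis and $\tau_j\notin\{0,1\}$.*

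*Proof.* Sufficiency follows from Example 5. For necessity, take $k=1$. Equality in (6) forces $|J|=n$, with $r_j=\nu_j=1$ and $|I_j|=2$ for every $j\in J$. The $n$ resulting lines span $\mathcal G(Y)=\mathbb R^n$. ∎

Thus, with $2n+1$ function evaluations, the collinearity assumed in [9] is necessary, although the two steps along each line may have different lengths. Table 1 collects the size bounds.

**Table 1.** Least number of directions in a separable set. The number of function evaluations is one larger.

| Requirement on the directions | Least number |
|---|---|
| None | $2n$ |
| No two are parallel ($n\ge2$) | $\lceil5n/2\rceil$ |
| Any $k$ are independent | $3n-\lfloor n/k\rfloor$ |
| Any $n$ are independent | $3n-1$ |
| Coherence at most $\mu$, with $n^{-1/2}\ll\mu\ll1$ | $(1+o(1))\,n/\mu$ |

## 6 Conclusion

We showed that fully quadratic accuracy along all sample directions and coincidence of the MN and MFN models are the same property of a poised sample set. This property forces collinear triples when only $2n+1$ evaluations are available. With $3n$ evaluations, the directions can be in general position. Keeping them nearly orthogonal is more expensive, with a cost asymptotic to $n/\mu$ when $n^{-1/2}\ll\mu\ll1$.

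Two questions remain. First, we have not determined the asymptotic value of $M(n,\mu)/n$ for every fixed $\mu$. It is not always $1+1/\mu$, since Theorem 21 gives the lower bound $5/2$ for all $\mu<1$. Second, Theorem 18 requires $\mu$ to be at least of order $n^{-1/3}$. We do not know whether $\mathcal O(n/\mu)$ directions can achieve the error bound (3), up to a constant factor, for smaller $\mu$.
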